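# A short proof of the CLT for linear spectral statistics in elliptical distributions with bounded normalized radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Hu and Li (2022) proved a central limit theorem for linear spectral statistics of sample covariance matrices from a real elliptical population. It assumes that the dimension is proportional to the sample size, that the population spectrum and the normalized radius are bounded and have limiting distributions, and that the test functions are analytic. We give a short proof of both parts of that theorem under the same assumptions, correcting one sign in the printed covariance of the second part. The observations are exchanged one at a time for multiples of the population covariance matrix, and the log-determinant is expanded along this path. A single expansion gives the Gaussian limit, its mean, its covariance and the contribution of the radii.

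*AMS 2020 subject classifications:* primary 60B20; secondary 60F05, 62H10

*Keywords:* Covariance matrix; Elliptical distribution; Linear spectral statistic; Log-determinant; Martingale

## 1. Introduction

Many statistics in multivariate analysis are averages of a function over the eigenvalues of a sample covariance matrix. For linear transforms of vectors with independent components, Bai and Silverstein [2] proved a central limit theorem (CLT) for such linear spectral statistics (LSSs) when the dimension $p$ is proportional to the sample size $n$. A centered elliptical population has instead the form

$$\mathbf x=\xi\mathbf A\mathbf u,\tag{1}$$

where $\mathbf A\in\mathbb R^{p\times p}$ is deterministic, $\mathbf u$ is uniform on the unit sphere of $\mathbb R^p$, and the radius $\xi\ge0$ is independent of $\mathbf u$, with $\mathbb E\xi^2=p$.

CLTs under (1) were obtained in [11] when $\xi^2/p$ concentrates at 1, in [14] for spherical scale mixtures, and in [12] for the complex analogue. Zhang, Hu and Li [20] treated the real model when $\xi^2/p$ is bounded and has a nondegenerate limit. They split a centered LSS into a part of order $1/p$, due to the directions, and a part of order $1/\sqrt p$, due to the radii. Each part is asymptotically Gaussian.

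Their proof follows the scheme of [2]. It consists of a martingale CLT for the centered Stieltjes transform, a tightness estimate on a truncated contour, a long calculation of the bias, and a separate argument for the radii. The limit of the main covariance term, the tightness and the radial part are referred to [2, 11, 12]. Versions of this scheme are also used for separable covariance models [1, 10, 16]. Other methods have been applied to isotropic vectors with centering at the expectation [7], and to the log-determinant of a complex Gaussian separable model [8].

In this paper we prove the theorem of [20], under its assumptions and with one sign corrected, from one telescoping identity. We join the sample covariance matrix to its deterministic equivalent by a path whose $k$th point involves only the first $k$ observations. Along this path the first-order term in each increment of the log-determinant is a martingale difference, and the second-order term is the bias. Both the variance and the bias are determined by the same scalar recursion. The identity holds for fixed and for random radii, and subtracting its two versions gives the radial part.

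The proof therefore needs no separate bias calculation, no leave-two-out resolvents, no stability estimate for the limiting equations and no tail bounds for extreme eigenvalues. Apart from textbook probability and complex analysis, we quote only the first-order theorem that defines the centering and the limits of the extreme eigenvalues of a Wishart matrix.

Several ingredients come from earlier work. Cheng and Montanari [3] added observations one at a time while lowering a multiple of the population covariance, in order to obtain first-order approximations for ridge regression. This is a discrete form of the method of characteristics; see [18], and [13] for its use in a CLT for Dyson Brownian motion. Martingale expansions of log-determinants go back to Girko [6]. Lemma 2, which carries our estimates across the real axis, is a probabilistic form of an easy case of the Carleman–Levinson–Sjöberg theorem [15]. Our contribution is to combine these ideas into a complete proof of this CLT.

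Section 2 states the assumptions and the theorem, and Section 3 proves it. Section 4 compares our formulas with those printed in [20]. Supporting lemmas are collected in the Appendix.

## 2. CLT for the LSSs under the elliptical model

### 2.1. Preliminary

The empirical spectral distribution (ESD) $F^{\mathbf M}$ of a real symmetric $p\times p$ matrix $\mathbf M$ gives mass $1/p$ to each eigenvalue. The Stieltjes transform of a finite signed measure $G$ on $\mathbb R$ is $m_G(z)=\int(x-z)^{-1}dG(x)$. Functions on the upper half-plane $\mathbb C^+$ are extended to $\mathbb C\setminus\mathbb R$ by $\phi(\bar z)=\overline{\phi(z)}$.

We write $\|\cdot\|$ for the spectral norm, $\Im\mathbf M=(\mathbf M-\mathbf M^*)/(2\mathrm i)$, and $\log$ for the principal branch. Covariances of complex variables are taken without conjugation. A complex process is Gaussian if its real and imaginary parts are jointly Gaussian.

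### 2.2. Main results

Let $\mathbf x_j=\xi_j\mathbf A\mathbf u_j$, $1\le j\le n$, be independent copies of (1), and put

$$\boldsymbol\Sigma=\mathbf A\mathbf A^\top,\qquad \mathbf B_n=\frac1n\sum_{j=1}^n\mathbf x_j\mathbf x_j^\top,\qquad t_j=\frac{\xi_j^2}{p},\qquad \tilde H_n=\frac1n\sum_{j=1}^n\delta_{t_j}.$$

The assumptions are those of [20].

- **A1.** $n,p\to\infty$ and $c_n=p/n\to c\in(0,\infty)$.
- **A2.** $H_p=F^{\boldsymbol\Sigma}$ converges weakly to a probability measure $H$.
- **A3.** The law $M_p$ of $\xi^2/p$ converges weakly to a nondegenerate probability measure $\tilde H$.
- **A4.** $\sup_p\|\boldsymbol\Sigma\|<\infty$.
- **A5.** Every $M_p$ is supported in a fixed interval $[t_-,t_+]\subset[0,\infty)$.

The centering is defined by the following first-order result of [19], in the form given in [4, Propositions 1.1 and 1.2].

**Theorem 1.** *Let $c>0$, and let $H,\tilde H\ne\delta_0$ be compactly supported probability measures on $[0,\infty)$. For each $z\in\mathbb C^+$, the system*

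$$zs_1=-c\int\frac{x\,dH(x)}{1+xs_2},\qquad zs_2=-\int\frac{t\,d\tilde H(t)}{1+ts_1}\tag{2}$$

*has exactly one solution in $(\mathbb C^+)^2$. The functions $s_1,s_2$ are holomorphic and satisfy $\Im(zs_i)\ge0$. There is a probability measure $F=F^{c,H,\tilde H}$ such that*

$$m_F(z)=-\int\frac{dH(x)}{z(1+xs_2)},\qquad m_{cF+(1-c)\delta_0}(z)=-\int\frac{d\tilde H(t)}{z(1+ts_1)}.\tag{3}$$

*It is the almost sure limit of the ESD of $n^{-1}\mathbf S^{1/2}\mathbf W\mathbf T\mathbf W^\top\mathbf S^{1/2}$, where $\mathbf W$ is a $p\times n$ standard Gaussian matrix, $p/n\to c$, and $\mathbf S,\mathbf T\ge0$ are deterministic with ESDs converging to $H,\tilde H$.*

If one of the two measures is $\delta_0$, then (2) is solved explicitly with $s_1=0$ or $s_2=0$. In that case $\Im s_i\ge0$, $\Im(zs_i)=0$, and (3) holds with $F=\delta_0$.

The two parts of the centered ESD are

$$G_{n1}=F^{\mathbf B_n}-F^{c_n,H_p,\tilde H_n},\qquad G_{n2}=F^{c_n,H_p,\tilde H_n}-F^{c_n,H_p,M_p}.$$

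The test functions will be analytic near

$$I_c=\Big[t_-I_{(0,1)}(c)(1-\sqrt c)^2\liminf_p\lambda_{\min}^{\boldsymbol\Sigma},\ \ t_+(1+\sqrt c)^2\limsup_p\lambda_{\max}^{\boldsymbol\Sigma}\Big].$$

To describe the limits, define

$$\alpha(z,w)=\int\frac{c\,x^2\,dH(x)}{(1+xs_2(z))(1+xs_2(w))},\qquad \gamma(z,w)=\int\frac{t^2\,d\tilde H(t)}{(1+ts_1(z))(1+ts_1(w))},$$

$$a(z,w)=\frac{\alpha(z,w)\gamma(z,w)}{zw},\qquad b(z,w)=\frac{s_1(z)s_1(w)\gamma(z,w)}{c},\tag{4}$$

and

$$\begin{aligned}
\mu(z)&=-\frac{d}{dz}\Big[\tfrac12\log(1-a(z,z))+b(z,z)\Big],\\
\sigma(z,w)&=-2\,\frac{\partial^2}{\partial z\,\partial w}\big[\log(1-a(z,w))+b(z,w)\big],\\
h(z,w)&=\frac{s_1'(z)s_1'(w)}{c}\big[\gamma(z,w)-zw\,s_2(z)s_2(w)\big].
\end{aligned}\tag{5}$$

By Lemma 5, these functions are holomorphic in each variable outside the support of $F^{c,H,\tilde H}$.

**Theorem 2** ([20, Theorem 2], with the correction in Remark 1). *Assume A1–A5, and let $f_1,\dots,f_l$ be functions on $\mathbb R$, analytic on an open interval containing $I_c$. Let $\mathcal C_1,\mathcal C_2$ be positively oriented contours enclosing the support of $F^{c,H,\tilde H}$, on and inside which these functions are analytic.*

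(i) *The vector $\big(p\int f_j\,dG_{n1}\big)_{j\le l}$ converges in distribution to a Gaussian vector $(X_{f_j})_{j\le l}$ with*

$$\mathbb EX_f=-\frac1{2\pi\mathrm i}\oint_{\mathcal C_1}f(z)\mu(z)\,dz,\qquad \operatorname{Cov}(X_f,X_g)=-\frac1{4\pi^2}\oint_{\mathcal C_1}\oint_{\mathcal C_2}f(z)g(w)\sigma(z,w)\,dw\,dz.$$

(ii) *The vector $\big(\sqrt p\int f_j\,dG_{n2}\big)_{j\le l}$ converges in distribution to a centered Gaussian vector $(Y_{f_j})_{j\le l}$ with*

$$\operatorname{Cov}(Y_f,Y_g)=-\frac1{4\pi^2}\oint_{\mathcal C_1}\oint_{\mathcal C_2}f(z)g(w)h(z,w)\,dw\,dz.$$

**Remark 1.** The limits are written differently in [20]. Section 4 shows that the mean and covariance in (i) equal those printed there. The covariance in (ii) is expressed in [20] through a function $g(t,z)=(A(z)+tB(z))/(1+ts_1(z))$, whose numerator should be $A(z)-tB(z)$. With this change it equals ours. Without it, the formula fails already for $\boldsymbol\Sigma=\mathbf I$ and $f(x)=x^2$, where it also contradicts the example in [20].

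## 3. Technical details

Put $Z_{n1}=p\,m_{G_{n1}}$ and $Z_{n2}=\sqrt p\,m_{G_{n2}}$. The theorem reduces to the following statement about nonreal $z$.

**Lemma 1.** *Assume A1–A5. For every bounded set $\mathcal D\subset\mathbb C$ there are constants $C,\kappa$ such that, for $i=1,2$,*

$$\sup_n\mathbb E|Z_{ni}(z)|\le\exp\big(C|\Im z|^{-\kappa}\big),\qquad z\in\mathcal D\setminus\mathbb R.\tag{6}$$

*Moreover, in the sense of finite-dimensional distributions on $\mathbb C\setminus\mathbb R$:*

(i) *$Z_{n1}$ converges to a Gaussian process with mean $\mu$ and covariance $\sigma$;*

(ii) *$Z_{n2}$ converges to a centered Gaussian process with covariance $h$.*

**Proof of Theorem 2.** Choose a compact interval $J$ that contains $I_c$ in its interior and near which all $f_j$ are analytic. By Lemma 4, there are events $\Omega_n$ with $\Pr(\Omega_n)\to1$ on which $G_{n1}$ and $G_{n2}$ are supported in $J$.

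The functions $Z_{ni}1_{\Omega_n}$ are holomorphic on $\mathbb C\setminus J$, and they are tight by (6) and Lemma 2. Their finite-dimensional distributions converge on the dense subset $\mathbb C\setminus\mathbb R$. Hence they converge in distribution, locally uniformly, to a random holomorphic function $Z_i$.

An almost sure limit of Gaussian vectors is Gaussian, and the means and covariances converge. So $Z_i$ is Gaussian on all of $\mathbb C\setminus J$, with the mean and covariance in Lemma 1. On $\Omega_n$, Cauchy's formula gives

$$\int f_j\,dG_{ni}=-\frac1{2\pi\mathrm i}\oint_{\mathcal C}f_j(z)\,m_{G_{ni}}(z)\,dz$$

for a contour $\mathcal C$ closely surrounding $J$. The continuous mapping theorem proves both assertions with this contour. By Lemma 5(b) and Cauchy's theorem, it may be replaced by $\mathcal C_1$ and $\mathcal C_2$ in the limiting formulas. □

### 3.1. An expansion of the log-determinant

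We treat two cases together.

- **Case F (fixed radii).** The $t_k$ are arbitrary numbers in $[t_-,t_+]$. Put $\nu=\tilde H_n$ and $v=1/n$.
- **Case R (random radii).** The $t_k$ are independent with law $M_p$. Put $\nu=M_p$ and $v=1$.

Let $s$ and $m_\nu$ denote the functions $s_1$ and $m_F$ for the parameters $(c_n,H_p,\nu)$. They are deterministic in both cases. Let $\mathbb E_k$ be conditional expectation given $\mathcal F_k=\sigma(t_j,\mathbf u_j:j\le k)$.

Let $z$ range over a bounded subset of $\mathbb C^+$, and put $\eta=\Im z$. The lower half-plane follows by conjugation. The letter $K$ denotes a quantity $C\eta^{-\kappa}$, where $C$ and $\kappa$ may change from line to line but do not depend on $n$, $k$, $z$ or the values of the radii. We write $O(x)$ for a number or matrix whose norm is surely at most $Kx$.

***The path.*** Put

$$\mathbf r_k=\frac{\mathbf x_k}{\sqrt n},\qquad b_k=\frac1{1+t_ks},\qquad \rho_k=\mathbb E(t_kb_k),\qquad \bar\rho=\frac1n\sum_{k=1}^n\rho_k.$$

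Note that $\mathbf r_k=O(1)$, and that $\rho_k=t_kb_k$ in Case F. Define

$$\mathbf D_k=\sum_{j\le k}\mathbf r_j\mathbf r_j^\top+\frac1n\sum_{j>k}\rho_j\boldsymbol\Sigma-z\mathbf I,\qquad \mathbf R_k=\big(\mathbf D_k-\mathbf r_k\mathbf r_k^\top\big)^{-1}=\Big(\mathbf D_{k-1}-\frac{\rho_k}n\boldsymbol\Sigma\Big)^{-1}.$$

These matrices are complex symmetric, and $\mathbf R_k$ is $\mathcal F_{k-1}$-measurable. The path ends at $\mathbf D_n=\mathbf B_n-z\mathbf I$. It starts at $\mathbf D_0=\bar\rho\boldsymbol\Sigma-z\mathbf I$, for which (2) and (3) give

$$\frac1n\operatorname{tr}\boldsymbol\Sigma\mathbf D_0^{-1}=s,\qquad \frac1p\operatorname{tr}\mathbf D_0^{-1}=m_\nu.\tag{7}$$

Since $\Im s\ge0$, we have $\Im\rho_j\le0$. Thus $\mathbf D_k$ and $\mathbf D_k-\mathbf r_k\mathbf r_k^\top$ have imaginary part at most $-\eta\mathbf I$, so their inverses exist and have norm at most $1/\eta$. In particular $s=O(1)$.

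Since $\Im(zs)\ge0$, we also have $\Im(\rho_j/z)\le0$. Hence $\Im(\mathbf R_k^{-1}/z)\le0$, that is, $\Im(z\mathbf R_k)\ge0$. With $q_k=\mathbf r_k^\top\mathbf R_k\mathbf r_k$, both $1+q_k$ and $1+t_ks$ therefore lie in the half-plane

$$\Pi=\{\zeta:\Im(z\zeta)\ge\eta\}.$$

This convex set avoids $(-\infty,0]$ and has distance $\eta/|z|$ from $0$. So $b_k$, $\rho_k$ and $\beta_k=1/(1+q_k)$ are $O(1)$, and Taylor's formula applies to $1/\zeta$ and $\log\zeta$ on $\Pi$ with constants $K$.

The resolvent identity gives $\mathbf D_{k-1}^{-1}=\mathbf R_k-n^{-1}\rho_k\mathbf R_k\boldsymbol\Sigma\mathbf R_k+O(n^{-2})$. With the Sherman–Morrison formula, this yields

$$\boldsymbol\Delta_k:=\mathbf D_k^{-1}-\mathbf D_{k-1}^{-1}=\mathbf R_k\Big(\frac{\rho_k}n\boldsymbol\Sigma-\beta_k\mathbf r_k\mathbf r_k^\top\Big)\mathbf R_k+O(n^{-2}).\tag{8}$$

For an $\mathcal F_{k-1}$-measurable matrix $\mathbf C=O(1)$, put $\varepsilon_k(\mathbf C)=\mathbf r_k^\top\mathbf C\mathbf r_k-n^{-1}t_k\operatorname{tr}\boldsymbol\Sigma\mathbf C$. Lemma 3, applied to the symmetric part of $\mathbf A^\top\mathbf C\mathbf A$, gives

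$$\mathbb E\big[\varepsilon_k(\mathbf C)\mid\mathcal F_{k-1},t_k\big]=0,\qquad \mathbb E_{k-1}|\varepsilon_k(\mathbf C)|^4\le Kn^{-2}.\tag{9}$$

Finally, write

$$\varepsilon_k=\varepsilon_k(\mathbf R_k),\qquad d_k=\frac1n\operatorname{tr}\boldsymbol\Sigma\mathbf R_k-s,\qquad e_k=q_k-t_ks=\varepsilon_k+t_kd_k.$$

All three are $O(1)$.

***The trace stays near $s$.*** With $\mathbf C$ as above, put $\vartheta=n^{-1}\operatorname{tr}\boldsymbol\Sigma\mathbf R_k\mathbf C\mathbf R_k$ and $\tilde\varepsilon=\varepsilon_k(\mathbf R_k\mathbf C\mathbf R_k)$. By (8),

$$\operatorname{tr}\mathbf C\boldsymbol\Delta_k=\rho_k\vartheta-\beta_k(t_k\vartheta+\tilde\varepsilon)+O(n^{-1}).$$

Taylor's formula gives $\beta_k=b_k-b_k^2\varepsilon_k+O(|d_k|+|\varepsilon_k|^2)$. Therefore

$$\operatorname{tr}\mathbf C\boldsymbol\Delta_k=\big[(\rho_k-t_kb_k)\vartheta+t_kb_k^2\vartheta\varepsilon_k-b_k\tilde\varepsilon\big]+O\big(|d_k|+|\varepsilon_k|^2+|\tilde\varepsilon|^2+n^{-1}\big).$$

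The bracket has conditional mean zero, and its first term vanishes in Case F. So (9) implies

$$|\mathbb E_{k-1}\operatorname{tr}\mathbf C\boldsymbol\Delta_k|\le K(|d_k|+n^{-1}),\qquad \mathbb E_{k-1}|\operatorname{tr}\mathbf C\boldsymbol\Delta_k|^2\le K(|d_k|^2+v).\tag{10}$$

Let $\hat d_k=n^{-1}\operatorname{tr}\boldsymbol\Sigma\mathbf D_k^{-1}-s$. Then $\hat d_0=0$ by (7), $d_k=\hat d_{k-1}+O(n^{-1})$, and $\hat d_k=\hat d_{k-1}+n^{-1}\operatorname{tr}\boldsymbol\Sigma\boldsymbol\Delta_k$. Square the last identity and use (10), together with $2|\hat d_{k-1}|/n\le|\hat d_{k-1}|^2+n^{-2}$. This gives

$$\mathbb E|\hat d_k|^2\le\Big(1+\frac Kn\Big)\mathbb E|\hat d_{k-1}|^2+\frac{Kv}{n^2}.$$

Iterating, we obtain

$$\max_k\mathbb E|d_k|^2\le e^K\,\frac vn.\tag{11}$$

***The telescoping identity.*** A holomorphic logarithm of $\det(\mathbf R_k\mathbf D_{k-1})$ is

$$\Lambda_k=\frac{\rho_k}n\int_0^1\operatorname{tr}\boldsymbol\Sigma\Big(\mathbf R_k^{-1}+\theta\frac{\rho_k}n\boldsymbol\Sigma\Big)^{-1}d\theta,$$

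where the inverse again has norm at most $1/\eta$. Define

$$L_n=\sum_{k=1}^n\ell_k,\qquad \ell_k=\big[\log(1+q_k)-\log(1+t_ks)\big]-\big[\Lambda_k-\rho_ks\big].$$

Since $1+q_k=\det(\mathbf R_k\mathbf D_k)$, the sum $\sum_k[\log(1+q_k)-\Lambda_k]$ is a logarithm of $\det\mathbf D_n/\det\mathbf D_0$. By (7), its derivative in $z$ is $-p\,m_{F^{\mathbf B_n}}+p\,m_\nu-n\bar\rho's$. The remaining terms of $L_n$ have derivative $-s'\sum_kt_kb_k+n(\bar\rho s)'$. Adding these, we find the exact identity

$$p\,(m_{F^{\mathbf B_n}}-m_\nu)=-L_n'-s'\sum_{k=1}^n(t_kb_k-\rho_k).\tag{12}$$

***Expansion of the increments.*** Put

$$\tau_k(z,w)=\frac1n\operatorname{tr}\boldsymbol\Sigma\mathbf D_k^{-1}(z)\boldsymbol\Sigma\mathbf D_k^{-1}(w).$$

The first bracket in $\ell_k$ equals $b_ke_k-\frac12b_k^2e_k^2+O(|e_k|^3)$. By the resolvent identity, the second equals $\rho_kd_k-\rho_k^2\tau_{k-1}(z,z)/(2n)+O(n^{-2})$. Hence

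$$\ell_k=b_k\varepsilon_k+(t_kb_k-\rho_k)d_k-\frac12b_k^2e_k^2+\frac{\rho_k^2}{2n}\tau_{k-1}(z,z)+O(|e_k|^3+n^{-2}).\tag{13}$$

The coefficient $t_kb_k-\rho_k$ of $d_k$ has mean zero. This cancellation is the reason that the bias of $d_k$ never has to be computed.

The first two terms of (13) are martingale differences, with second moments at most $e^K/n$ by (9) and (11). The rest is $O(|e_k|^2+n^{-1})$, and its mean modulus is at most $e^K/n$. Summing over $k$, and then applying Cauchy's formula on a circle of radius $\eta/2$, we get in both cases

$$\mathbb E|L_n(z)|\le e^K,\qquad \mathbb E|L_n'(z)|\le e^K.\tag{14}$$

### 3.2. Proof of Lemma 1

**Proof of (i).** Conditioning on the radii puts us in Case F, where (12) reads $Z_{n1}=-L_n'$. The bound (14) is uniform in the radii, so it proves (6) for $i=1$.

By A3, A5 and Chebyshev's inequality applied to each moment, $\tilde H_n\to\tilde H$ in probability. Passing to almost surely convergent subsequences and using dominated convergence, it suffices to prove (i) for fixed radii with $\tilde H_n\to\tilde H$.

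Fix $z,w\notin\mathbb R$. From now on, constants may depend on these points in any way. Put

$$\gamma_k=t_k^2b_k(z)b_k(w),\qquad S_k(z,w)=\frac1n\sum_{j\le k}\gamma_j\tau_{j-1}(z,w).$$

Both the mean and the covariance will be expressed through $S_n$.

***The limit of $S_n$.*** We have

$$n(\tau_k-\tau_{k-1})=\operatorname{tr}\boldsymbol\Sigma\boldsymbol\Delta_k(z)\boldsymbol\Sigma\mathbf D_{k-1}^{-1}(w)+\operatorname{tr}\boldsymbol\Sigma\mathbf D_{k-1}^{-1}(z)\boldsymbol\Sigma\boldsymbol\Delta_k(w)+\operatorname{tr}\boldsymbol\Sigma\boldsymbol\Delta_k(z)\boldsymbol\Sigma\boldsymbol\Delta_k(w).$$

By (10) and (11), the first two terms have $L^2$ norm $O(n^{-1/2})$. By (8), $\boldsymbol\Delta_k$ is a bounded rank-one matrix plus $O(n^{-1})$, so the third term is

$$\beta_k(z)\beta_k(w)\big(\mathbf r_k^\top\mathbf R_k(z)\boldsymbol\Sigma\mathbf R_k(w)\mathbf r_k\big)^2+O(n^{-1}).$$

By (9) and (11), this differs from $\gamma_k\tau_{k-1}^2$ by $O(n^{-1/2})$ in $L^2$. Thus

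$$\tau_k=\tau_{k-1}(1+S_k-S_{k-1})+\zeta_k,\qquad \mathbb E|\zeta_k|=O(n^{-3/2}).\tag{15}$$

The $S_k$ are bounded and have increments $O(n^{-1})$. So (15) gives $\tau_ke^{-S_k}-\tau_{k-1}e^{-S_{k-1}}=O(|\zeta_k|+n^{-2})$, and hence $\max_k|\tau_ke^{-S_k}-\tau_0|=o_P(1)$. Summing

$$e^{-S_k}-e^{-S_{k-1}}=-n^{-1}\gamma_k\tau_{k-1}e^{-S_{k-1}}+O(n^{-2})$$

then gives, uniformly in $k$,

$$e^{-S_k}=1-\frac{\tau_0}n\sum_{j\le k}\gamma_j+o_P(1).$$

Let $a_n$ be the function $a$ for the parameters $(c_n,H_p,\tilde H_n)$. The term $n^{-1}\tau_0\sum_{j\le k}\gamma_j$ equals $a_n(z,w)$ when $k=n$. For every $k$, the Cauchy–Schwarz inequality bounds its modulus by $[a_n(z,\bar z)a_n(w,\bar w)]^{1/2}$, whose limit is less than 1 by Lemma 5.

With probability tending to one, all the $e^{-S_k}$ therefore have positive real part. Since $S_0=0$ and the increments are $O(n^{-1})$, this forces $|\Im S_n|<\pi/2$. We conclude that

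$$S_n(z,w)\xrightarrow{P}-\log(1-a(z,w)).\tag{16}$$

***The covariance.*** By Lemma 3,

$$\mathbb E_{k-1}\varepsilon_k(z)\varepsilon_k(w)=\frac{2t_k^2}n\Big[\tau_{k-1}(z,w)-\frac{s(z)s(w)}{c_n}+O\big(|d_k(z)|+|d_k(w)|+n^{-1}\big)\Big].$$

Using (11), (16) and Lemma 5(a), we obtain

$$V_n(z,w):=\sum_{k=1}^nb_k(z)b_k(w)\,\mathbb E_{k-1}\varepsilon_k(z)\varepsilon_k(w)\xrightarrow{P}V(z,w):=-2\big[\log(1-a(z,w))+b(z,w)\big].$$

Also $\sum_k\mathbb E|b_k\varepsilon_k|^4=O(n^{-1})$. Real and imaginary parts are linear combinations of the values at $z$ and $\bar z$. So Lemma 6 and the Cramér–Wold device show that $\sum_kb_k\varepsilon_k$ converges in finite-dimensional distributions to a centered Gaussian process with covariance $V$.

***The mean.*** In Case F the second term of (13) vanishes. By (9) and (11),

$$\sum_k\mathbb E\big(|e_k^2-\varepsilon_k^2|+|e_k|^3\big)=O(n^{-1/2}),\qquad \mathbb E\Big|\sum_kb_k^2\big(\varepsilon_k^2-\mathbb E_{k-1}\varepsilon_k^2\big)\Big|^2=O(n^{-1}).$$

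Summing (13) therefore gives

$$L_n(z)=\sum_{k=1}^nb_k\varepsilon_k-\tfrac12V_n(z,z)+\tfrac12S_n(z,z)+o_P(1).$$

The limit $L$ of $L_n$ is thus Gaussian, with mean $\frac12\log(1-a(z,z))+b(z,z)$ and covariance $V$.

By (14) and Lemma 2, the convergence in distribution holds locally uniformly on $\mathbb C\setminus\mathbb R$. Hence $Z_{n1}=-L_n'$ converges to $-L'$. Taking limits of difference quotients shows that $-L'$ is Gaussian, with mean $\mu$ and covariance $\partial_z\partial_wV=\sigma$. □

**Proof of (ii).** In Case R, the left side of (12) is $Z_{n1}+\sqrt p\,Z_{n2}$. Thus

$$Z_{n2}(z)=-\frac{s'(z)}{\sqrt p}\sum_{k=1}^n\Big(\frac{t_k}{1+t_ks(z)}-\mathbb E\frac{t_k}{1+t_ks(z)}\Big)-\frac{L_n'(z)+Z_{n1}(z)}{\sqrt p}.$$

The last term has mean modulus at most $e^K/\sqrt p$, by (14) and by (6) for $i=1$. The first term is a normalized sum of independent, identically distributed, centered variables of size $O(1)$, and $s'=O(1)$ by Cauchy's estimate. This proves (6) for $i=2$.

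By Lindeberg's theorem and Lemma 5(a), the first term converges to a centered Gaussian process with covariance

$$\frac{s_1'(z)s_1'(w)}c\operatorname{Cov}\Big(\frac t{1+ts_1(z)},\frac t{1+ts_1(w)}\Big),\qquad t\sim\tilde H.$$

By (2), this is $h(z,w)$. □

## 4. The mean and covariance functions in their original form

This section is not needed for the proof. It identifies (4) and (5) with the expressions in [20]. Quotients are understood by analytic continuation, or through (4) when $H=\delta_0$.

***The covariance in (i).*** Subtracting (2) at two points gives

$$\alpha(z,w)=\frac{zs_1(z)-ws_1(w)}{s_2(z)-s_2(w)},\qquad \gamma(z,w)=\frac{zs_2(z)-ws_2(w)}{s_1(z)-s_1(w)}.$$

So $a$ and $b$ are the functions of the same names in [20], and the covariances agree.

***The mean in (i).*** Write $a=a(z,z)$ and

$$\alpha_{jk}=c\int\frac{x^j\,dH(x)}{(1+xs_2)^k},\qquad \gamma_{jk}=\int\frac{t^j\,d\tilde H(t)}{(1+ts_1)^k}.$$

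In place of $\mu$, [20] has $(P-\underline PR)/(1-R)$, where

$$P=-\frac{z\gamma_{22}\alpha_{23}+\gamma_{33}\alpha_{12}\alpha_{22}}{z^4(1-a)}-\frac{2s_1\gamma_{23}\alpha_{12}}{cz^2},\qquad \underline P=-\frac{\gamma_{23}\alpha_{22}}{z^3(1-a)}+\frac{2s_1^2\gamma_{23}}{cz},\qquad R=\frac{\gamma_{22}\alpha_{12}}{z\gamma_{12}}.$$

The definitions, (2) and the derivative of (2) give

$$\begin{aligned}
\alpha_{12}+s_2\alpha_{22}&=-zs_1,&\quad \alpha_{23}+s_2\alpha_{33}&=\alpha_{22},&\quad (zs_1)'&=\alpha_{22}s_2',\\
\gamma_{12}+s_1\gamma_{22}&=-zs_2,&\quad \gamma_{23}+s_1\gamma_{33}&=\gamma_{22},&\quad (zs_2)'&=\gamma_{22}s_1'.
\end{aligned}\tag{17}$$

With $Q=z^2-\alpha_{22}\gamma_{22}$, it follows that

$$s_1'=\frac{\alpha_{12}}Q,\qquad s_2'=\frac{\gamma_{12}}Q,\qquad z\gamma_{12}-\alpha_{12}\gamma_{22}=-s_2Q.\tag{18}$$

Hence $(P-\underline PR)/(1-R)=(\gamma_{22}s_1'\underline P-zs_2'P)/s_2$. Since $\alpha_{12}s_2'=\gamma_{12}s_1'$, the terms without the factor $1/(1-a)$ sum to

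$$\frac{2s_1s_1'\gamma_{23}(s_1\gamma_{22}+\gamma_{12})}{czs_2}=-\frac{2s_1s_1'\gamma_{23}}c=-\frac d{dz}b(z,z).$$

By (17), $\gamma_{12}\gamma_{33}-\gamma_{22}\gamma_{23}=-zs_2\gamma_{33}-\gamma_{22}^2$. The coefficient of $1/(1-a)$ is therefore

$$\frac{z\gamma_{22}\alpha_{23}s_2'-\alpha_{22}s_1'(zs_2\gamma_{33}+\gamma_{22}^2)}{z^3s_2}=-\frac{\alpha_{22}\gamma_{22}}{z^3}-\frac{\gamma_{22}\alpha_{33}s_2'+\alpha_{22}\gamma_{33}s_1'}{z^2}=\frac12\frac d{dz}a(z,z).$$

The total is $\mu(z)$.

***The covariance in (ii).*** In [20] the kernel is $c\operatorname{Cov}(g(t,z),g(t,w))$ with $t\sim\tilde H$. By (18), the coefficients defined there are

$$A=-\frac{s_1'\gamma_{22}}{czs_2},\qquad B=-\frac{s_1'\gamma_{12}}{czs_2}.$$

Thus $B+s_1A=s_1'/c$, and

$$\frac{A-tB}{1+ts_1}=A-\frac{s_1'}c\,\frac t{1+ts_1}.$$

As $A$ does not depend on $t$, this choice of $g$ gives exactly $h$.

The printed numerator $A+tB$ multiplies the last term by $-(\gamma_{12}-s_1\gamma_{22})/(\gamma_{12}+s_1\gamma_{22})$. To see that this is an error, take $\boldsymbol\Sigma=\mathbf I$ and $f(x)=x^2$, and recall that $\mathbb Et=1$. Expanding (2) and (3) at infinity gives

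$$\int x^2\,dF^{c,\delta_1,\nu}=c\int t^2d\nu+\Big(\int t\,d\nu\Big)^2.$$

By the delta method, $\operatorname{Var}Y_f=c\operatorname{Var}(ct^2+2t)$. This agrees with Theorem 2 and with the example in [20]. The residue at infinity of the printed formula gives instead $c\operatorname{Var}(ct^2+2t+2ct\,\mathbb Et^2)$, which is strictly larger under A3.

## Appendix

Spaces of holomorphic functions carry the topology of locally uniform convergence.

**Lemma 2.** *Let $\phi_n$ be random holomorphic functions on an open set $U\subset\mathbb C$. Suppose that for every compact $\mathcal D\subset U$ there are $C,\kappa$ with $\sup_n\mathbb E|\phi_n(z)|\le\exp(C|\Im z|^{-\kappa})$ on $\mathcal D\setminus\mathbb R$. Then $(\phi_n)$ is tight.*

**Proof.** By Markov's inequality and Montel's theorem, it suffices to find, for each $z_0\in U$, a neighborhood $\mathcal N$ with $\sup_n\mathbb E\sup_{\mathcal N}|\phi_n|<\infty$. For $z_0\notin\mathbb R$, use Cauchy's formula on a small circle.

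For real $z_0$, translate and rescale so that $z_0=0$ and $U$ contains the closed unit disc. Take $C,\kappa$ for that disc, an integer $N>\max(\kappa,1)$, and $\theta=\pi/(3N)$. On the rhombus with vertices $\pm1$ and $\pm\mathrm i\tan\theta$ we have $|\arg(1\pm z)|\le\theta$, so $\Re(1\pm z)^{-N}\ge\frac12|1\pm z|^{-N}$. Consequently

$$\omega(z)=\exp\{-(1-z)^{-N}-(1+z)^{-N}\}$$

is holomorphic and nonzero inside the rhombus, and is continuous on its closure with $\omega(\pm1)=0$. On the boundary,

$$|\omega(z)|\le\exp\{-\tfrac12(\sin\theta)^N|\Im z|^{-N}\}.$$

Since $N>\kappa$, the quantity $\mathbb E|\omega\phi_n|$ is bounded on the boundary, uniformly in $n$. Cauchy's formula for $\omega\phi_n$ gives the required bound near $0$. □

The next lemma is classical.

**Lemma 3.** *Let $\mathbf u$ be uniform on the unit sphere of $\mathbb R^p$, and let $\mathbf C,\tilde{\mathbf C}$ be complex symmetric matrices. Then $\mathbb E\,\mathbf u^\top\mathbf C\mathbf u=p^{-1}\operatorname{tr}\mathbf C$,*

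$$\operatorname{Cov}(\mathbf u^\top\mathbf C\mathbf u,\mathbf u^\top\tilde{\mathbf C}\mathbf u)=\frac{2}{p(p+2)}\Big(\operatorname{tr}\mathbf C\tilde{\mathbf C}-\frac1p\operatorname{tr}\mathbf C\operatorname{tr}\tilde{\mathbf C}\Big),$$

*and $\mathbb E|\mathbf u^\top\mathbf C\mathbf u-p^{-1}\operatorname{tr}\mathbf C|^4\le C\|\mathbf C\|^4p^{-2}$ for an absolute constant $C$.*

**Proof.** By linearity and polarization, we may take $\mathbf C=\tilde{\mathbf C}$ real and traceless, with eigenvalues $\lambda_i$. Write $\mathbf u=\mathbf w/\|\mathbf w\|$ with $\mathbf w$ standard Gaussian. Since $\mathbf u$ and $\|\mathbf w\|$ are independent,

$$\mathbb E(\mathbf u^\top\mathbf C\mathbf u)^k=\mathbb E\Big(\sum_i\lambda_i(w_i^2-1)\Big)^k\Big/\,\mathbb E\|\mathbf w\|^{2k}.$$

This is $0$ for $k=1$ and $2\operatorname{tr}\mathbf C^2/(p(p+2))$ for $k=2$. For $k=4$, the numerator is at most $60p^2\|\mathbf C\|^4$ and the denominator is at least $p^4$. □

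**Lemma 4.** *Assume A1–A5, and let $J$ be an interval containing $I_c$ in its interior. Then $J$ contains the support of $F^{c,H,\tilde H}$. For large $n$, it contains the support of $F^{c_n,H_p,\nu}$ for every probability measure $\nu$ on $[t_-,t_+]$. With probability tending to one, it contains the spectrum of $\mathbf B_n$.*

**Proof.** In the notation of Theorem 1, the largest eigenvalue of $n^{-1}\mathbf W\mathbf W^\top$ converges almost surely to $(1+\sqrt c)^2$ [5]. For $c<1$, the smallest converges to $(1-\sqrt c)^2$ [17]. The eigenvalues of $n^{-1}\mathbf S^{1/2}\mathbf W\mathbf T\mathbf W^\top\mathbf S^{1/2}$ lie between the product of the smallest and the product of the largest eigenvalues of $\mathbf S$, $\mathbf T$ and $n^{-1}\mathbf W\mathbf W^\top$.

For each fixed triple of parameters, apply Theorem 1 with the spectra of $\mathbf S$ and $\mathbf T$ chosen in the supports of the two measures. This gives the first two claims.

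For the last, write $\mathbf u_j=\mathbf w_j/\|\mathbf w_j\|$, where the $\mathbf w_j$ are the columns of $\mathbf W$. Then $\mathbf B_n=n^{-1}\mathbf A\mathbf W\mathbf T\mathbf W^\top\mathbf A^\top$ with $\mathbf T=\operatorname{diag}(pt_j/\|\mathbf w_j\|^2)$. A fourth-moment bound shows that $\max_j|\|\mathbf w_j\|^2/p-1|\to0$ in probability, and the same eigenvalue inequalities apply. □

**Lemma 5.** (a) *Suppose that $c_n\to c>0$, $H_p\to H$ and $\nu_n\to\tilde H$, with supports in a fixed compact subset of $[0,\infty)$. Then the corresponding solutions of (2), their derivatives, and the functions $\alpha,\gamma$ converge at all nonreal arguments to those for $(c,H,\tilde H)$.*

(b) *Let $\mathcal S$ be the support of $F^{c,H,\tilde H}$. The functions $s_1$, $zs_2$, $\gamma$, $a$ and $b$ extend holomorphically to $\mathbb C\setminus\mathcal S$ in each variable, and $|a|<1$ there.*

**Proof.** (a) For $x\ge0$ and $z\in\mathbb C^+$ we have $|z(1+xs_i)|\ge\Im z$. So the solutions are locally bounded, and the integrands converge uniformly along any convergent subsequence. Every limit point solves the limiting system and satisfies $\Im(zs_i)\ge0$. By (2), it then lies in $(\mathbb C^+)^2$, unless one measure is $\delta_0$ and the solution is explicit. Uniqueness gives convergence, and Vitali's theorem gives convergence of the derivatives.

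(b) For $x,t\ge0$, the functions $-1/[z(1+xs_2)]$ and $-1/[z(1+ts_1)]$ map $\mathbb C^+$ into itself and are asymptotic to $-1/z$ as $z\to\mathrm i\infty$. They are therefore Stieltjes transforms of probability measures. By (3), these measures are supported in $\mathcal S$ for $H$-almost every $x$, and in $\mathcal S\cup\{0\}$ for $\tilde H$-almost every $t$, respectively.

For such $x$ and $t$, the functions $1/[z(1+xs_2)]$ and $1/(1+ts_1)$ extend holomorphically to $\mathbb C\setminus\mathcal S$. They are bounded by $1/\operatorname{dist}(z,\mathcal S)$ and $1+|z|/\operatorname{dist}(z,\mathcal S)$, respectively. Integration gives the stated extensions.

If $H=\delta_0$, then $a=0$. Otherwise, as in [4], taking imaginary parts in (2) for $z\in\mathbb C^+$ gives

$$\Im(zs_2)=\gamma(z,\bar z)\,\Im s_1,\qquad \Im s_1>|z|^{-2}\alpha(z,\bar z)\,\Im(zs_2).$$

Hence $a(z,\bar z)<1$. By the Cauchy–Schwarz inequality, $|a(z,w)|<1$ for all nonreal $z,w$. By continuity $|a|\le1$ on the connected set $(\mathbb C\setminus\mathcal S)^2$, and the maximum principle makes the inequality strict. □

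**Lemma 6** (martingale CLT; [9, Corollary 3.1 and the remarks following it]). *For each $n$, let $Y_{n1},\dots,Y_{nn}$ be real martingale differences with respect to a filtration $(\mathcal F_{nk})$. Suppose that $\sum_k\mathbb EY_{nk}^4\to0$ and that $\sum_k\mathbb E(Y_{nk}^2\mid\mathcal F_{n,k-1})$ converges in probability to a constant $\varsigma^2\ge0$. Then $\sum_kY_{nk}$ converges in distribution to $N(0,\varsigma^2)$.*
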